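# A Cube-Root Limit for Stationary Points of Confidence-Error Sieving in Multiclass Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample sieving trains a classifier on the noisy labels that the classifier itself finds plausible. CONFES measures plausibility by the *confidence error*, a difference of two softmax probabilities. We ask how accurate the model trained by this sieve can be. We consider linear softmax models of fixed dimension with weight decay $\lambda$, trained on $n$ samples from a smooth distribution whose Bayes boundary is linear, nondegenerate and preserved by the noise.

For every number of classes $k\ge3$, we construct such a distribution with symmetric noise on which, with high probability and at every threshold, all stationary points have error $\Omega(\lambda^{1/3})$ when $C\log n/n\le\lambda\le1$. For arbitrary preset thresholds and weight decays, no guarantee that also covers nearby approximate stationary points can reach $n^{-1/3}/\log n$. Threshold zero attains the exponent $1/3$ from a warm start. In contrast, warm-started likelihood-ratio and small-loss sieves attain the minimax rate $n^{-2/5}$, up to a logarithmic factor, at explicit thresholds that do not depend on the distribution.

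## 1 Introduction

Large training sets usually contain wrong labels. A common remedy is to score each label with the current model, discard the implausible ones, update the model and repeat. Three such scores are the loss (Han et al., 2018), the ratio of the confidences in the given and predicted labels (LRT; Zheng et al., 2020), and the difference of these confidences. The last is the confidence error of Torkzadehmahani et al. (2023), who build the CONFES algorithm on it and report that it sieves better than the other two.

Their Theorem 1 bounds the probabilities of keeping a wrong label and of discarding a correct one by $\beta[O(\epsilon)]^\gamma+\psi$ and $\beta[O(\epsilon)]^\gamma$. Here $\beta,\gamma$ are Tsybakov constants, $\epsilon$ is the model's distance from the noisy posterior, and $\psi$ is the probability that the label and the prediction both differ from the Bayes label. The theorem takes the model as given. In CONFES, however, the sieve trains the model, so the score determines how small $\psi$ can become.

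We find this limit for linear models, where confidence error has the worst rate of the three scores. Near the boundary between two classes, a sieve acts as a smoothing kernel. Its first-order bias vanishes only if it keeps labels down to a confidence of $0.182$ against $0.818$, which is a confidence error of about $0.637$. But on that boundary, a label from a third class has confidence error at most $1/2$, however implausible it is. The sieve therefore admits grossly wrong labels before it can cancel its bias.

**Contributions.** For linear softmax models and the regular distributions of Section 3.1, we prove the following.

- For $k\ge3$ and $C\log n/n\le\lambda\le1$, one distribution forces error $\Omega(\lambda^{1/3})$ at every stationary point, with high probability. This covers all thresholds and all non-increasing soft weightings of the confidence error, even if chosen from the data (Theorem 1).
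- On the same distribution, every preset threshold and weight decay fails at accuracy $n^{-1/3}/\log n$. With probability tending to one, either no stationary point is this accurate, or a nearby approximate stationary point is not (Theorem 2).
- From a warm start of constant accuracy, confidence error at threshold zero attains $(\log n/n)^{1/3}$. Keeping labels with likelihood ratio at least $0.222\ldots$, or with confidence at least $0.181\ldots$, attains $(\log n/n)^{2/5}$ (Theorem 3).
- The exponent $2/5$ is minimax (Proposition 1). For $k\ge3$, every other fixed ratio threshold is subject to the cube-root limit (Corollary 1).

## 2 Related Work

Zheng et al. (2020) and Torkzadehmahani et al. (2023) give upper bounds for one application of a confidence test to a given model. Zheng et al. use their test to correct labels, whereas we use it only to discard them. Zhu et al. (2024) prove minimax bounds under instance-dependent noise. These concern all learners and do not separate sieving scores.

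Other work studies retraining. Shen and Sanghavi (2019) analyze iterative trimming of the squared loss in generalized linear models. Das et al. (2024) analyze retraining on predicted labels and leave open the theory of consensus-based retraining, which selects samples as CONFES does at threshold zero. Javanmard et al. (2025) and Cui and Lu (2026) obtain exact asymptotics for retraining when the dimension is proportional to $n$. With two classes, all three sieves follow the gradient of the truncated logistic loss of Park and Liu (2011). Ji et al. (2022) construct a well-behaved distribution that limits untruncated logistic regression.

Both of our exponents are classical in binary choice models. The maximum score estimator has rate $n^{-1/3}$ (Kim and Pollard, 1990). Horowitz (1992, 1993) showed that smoothing it with a second-order kernel gives $n^{-2/5}$, and that this is optimal under the corresponding smoothness. Our upper bound borrows his bias–variance argument, and Proposition 1 is a routine analogue of his lower bound. Our contribution is to determine which sieving scores can produce such a kernel. We know of no earlier separation in rate between these scores.

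## 3 Limits of Confidence Error Based Sieving

We first describe the setting and the critical threshold. We then prove the lower bounds, followed by the upper bounds.

### 3.1 Background

We observe $n\ge3$ independent pairs $(x_i,\tilde y_i)$ with noisy labels in $\{1,\dots,k\}$. The softmax $\sigma$ ignores common shifts, so we take logits in $\mathbb H=\{u\in\mathbb R^k:\sum_j u_j=0\}$. A model is a linear map $W$ from a Euclidean feature space to $\mathbb H$, with the Frobenius norm. It predicts $y'=\arg\max_j(Wx)_j$, breaking ties by index.

| Notation | Definition |
|---|---|
| $H^*$, $W^*$ | Bayes classifier for the clean labels, and its weights, with $\lVert W^*\rVert=1$ |
| $R$, $h$, $U$ | $\lVert W\rVert$, $1/R$ and $W/R$ |
| $\Delta$, $\delta$ | $U-W^*$ and its norm |
| $\Gamma(w)$ | Largest minus second-largest entry of $w$ |
| $\varsigma(t)$ | $1/(1+e^{-t})$ |
| $\nu$ | $(\log n)/n$ |

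**Sieves.** Let $j'$ be the most confident class other than $j$. The three sieves keep the label $j$ when

$$
\underbrace{\sigma_{j'}-\sigma_j\le\alpha}_{\text{confidence error}},\qquad
\underbrace{\sigma_{j'}/\sigma_j\le e^\theta}_{\text{ratio}},\qquad
\underbrace{(1-\sigma_j)/\sigma_j\le e^\theta}_{\text{loss}},
$$

where $\alpha\in[0,1]$ and $\theta\ge0$. The first is the CONFES rule $E_C=\max_l\sigma_l-\sigma_j\le\alpha$. For that rule we set $\theta=\theta_\alpha=\log\frac{1+\alpha}{1-\alpha}$. The three rules then coincide for $k=2$.

The weight $s_j(w)$ at logits $w$ is $1$ if the inequality is strict and $0$ if it fails. A sample at equality may receive any weight in $[0,1]$. Our estimates hold for all such choices.

**Training.** The full-batch update has direction $\hat G(W)-\lambda W$, where

$$
\hat G(W)=\frac1n\sum_{i=1}^n s_{\tilde y_i}(Wx_i)\,\bigl(e_{\tilde y_i}-\sigma(Wx_i)\bigr)x_i^\top,\qquad G=\mathbb E\hat G .
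$$

We call $W$ *$\tau$-stationary* if $\|\hat G(W)-\lambda W\|\le\tau$ for some choice of weights at equality, and *stationary* if $\tau=0$. We omit the duplication step of CONFES. Duplicating the kept samples evenly only rescales $\lambda$ at a stationary point.

**Error.** Let $\operatorname{err}(W)=\Pr[y'\ne H^*(x)]$ on a fresh sample. It bounds $\psi$, and it bounds both sieving errors if the trained model is finally used to keep the labels equal to $y'$. Conversely, suppose all noisy labels have conditional probability at least $c$, as they do in our construction. Then $\psi$ and the probability of keeping a wrong label, at any $\alpha\ge0$, are both at least
$$\Pr[\tilde y=y'\ne H^*(x)]\ge c\operatorname{err}(W).$$

**Distributions.** For $i\ne j$, write $u=v+t(e_i-e_j)/2$ with $v\in\mathbb H_{ij}=\{v\in\mathbb H:v_i=v_j\}$. Normalize $dv$ so that $du=dv\,dt$. The *facet* $F_{ij}$ consists of the $v\in\mathbb H_{ij}$ with $v_i=\max_l v_l$. A distribution is *$L$-regular* if the following hold.

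1. $H^*(x)=\arg\max_j u_j$ with $u=W^*x$, and $x\mapsto u$ extends to a linear isomorphism $x\mapsto(u,\xi)\in\mathbb H\times\mathbb R^d$. This map, its inverse and $x$ have norm at most $L$. Also $\mathbb E\,\xi\xi^\top\succeq I/L$.
2. Given $\xi$, the pair $(u,\tilde y)$ has densities $f_j(u\mid\xi)$ that are $C^2$ on $\mathbb H$. Their values, gradients and Hessians have norm at most $L$.
3. $f_i\ge f_j$ wherever $u_i=\max_l u_l$. On $F_{ij}\cap\{\|u\|\le1/L\}$ we have $\partial_t(f_i-f_j)\ge1/L$.

The noise may thus be instance-dependent, provided it preserves the boundary. Positive constants $c,C$ may change between lines. They depend only on $k,d,L$, except that those in lower bounds may depend on the distribution.

We record some consequences. On $F_{ij}$ we have $f_i=f_j$ and $\partial_t(f_i-f_j)\ge0$. Taylor's theorem and $f_j\ge0$ give $\|\nabla f_j\|^2\le2Lf_j$. Hence $\sqrt{f_j}$ is Lipschitz, and condition 3 gives $f_j\ge c$ near the origin.

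For $\delta$ below a small constant $\delta_0$, the map $x\mapsto(Ux,\xi)$ has an inverse $x_U$. Given $\xi$, the pair $(Ux,\tilde y)$ then has densities

$$
f_j^U(u)=J\,f_j\bigl(u-\Delta x_U(u,\xi)\bigr),\qquad J=1+O(\delta).\tag{1}
$$

These have uniformly bounded supports and $C^2$ norms, and $\|f_j^U-f_j\|_{C^1}\le C\delta$.

Finally, fix small closed balls $P_{ij}$ of $\mathbb H_{ij}$, close to the origin and inside the relative interior of $F_{ij}$. Put
$$Q(\Delta)=\sum_{i<j}\mathbb E_\xi\int_{P_{ij}}\bigl|(\Delta x)_i-(\Delta x)_j\bigr|\,dv,\qquad x=x_{W^*}(v,\xi).$$

**Lemma 1.** *For a regular distribution, $Q(\Delta)\ge c\delta$ when $\delta\le1$, and $c\delta\le\operatorname{err}(W)\le C\delta$ for all $W\neq0$.*

*Proof.* Write $\Delta x=\Delta_1u+\Delta_2\xi$. The $L^1(P_{ij})$ norm of an affine function controls its coefficients. Since $\xi$ is bounded and has nondegenerate second moment,
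$$Q(\Delta)\ge c\Bigl(\|\Delta_2\|+\sum_{i<j}\bigl\|(e_i-e_j)^\top\Delta_1|_{\mathbb H_{ij}}\bigr\|\Bigr).$$
The sum vanishes exactly when every $e_i-e_j$ is an eigenvector of $\Delta_1^\top$. The relation $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ then makes $\Delta_1$ scalar. Thus $Q(\Delta)\ge c\operatorname{dist}(\Delta,\mathbb RW^*)$, which gives the first claim.

A wrong prediction forces $\Gamma(W^*x)\le2L\delta$, so $\operatorname{err}(W)\le C\delta$.

For the lower bound, first let $\delta$ be small. On the line through $v\in P_{ij}$, near $v$, the Bayes label is $i$ for $t>0$ and $j$ for $t<0$. On this line $(Ux)_i-(Ux)_j=(1+O(\delta))t+\ell$, where $\ell$ is $(\Delta x)_i-(\Delta x)_j$ evaluated at $v$. The model therefore errs on an interval of length at least $|\ell|/2$, and $\operatorname{err}(W)\ge cQ(\Delta)$.

If $U_m\to U$ and $\operatorname{err}(U_m)\to0$, then $H^*(x)$ maximizes $Ux$ almost surely. This forces $Q(U)=0$ and then $U=W^*$. Compactness handles the remaining $\delta$. ∎

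Define the *width* of a sieve at $W$ by $b=\min\{1,(1+\theta)/R\}$.

**Lemma 2.** *All three sieves satisfy*
$$s_j(w)(1-\sigma_j(w))\le\min\{1,ke^{\theta-\Gamma(w)}\}.\tag{2}$$
*For a regular distribution, with probability at least $1-1/n$, all thresholds and all $W$ with $\delta\le\delta_0$ satisfy*
$$\|G\|\le Cb,\qquad\|\hat G-G\|\le C(\sqrt{b\nu}+\nu),\qquad\langle\hat G,W\rangle\le C(h+\nu).$$
*On the same event, the ratio and loss sieves with $\theta\le2$ satisfy $|\langle\hat G-G,W\rangle|\le C(\sqrt{b\nu}+\nu)$.*

*Proof.* If $j$ is the top class, then $1-\sigma_j\le ke^{-\Gamma}$. If the ratio or loss sieve keeps another label, then $\Gamma\le\theta$. If the confidence-error sieve does so, then $2\sigma_{\max}-1\le\alpha$, and so $e^{-\theta_\alpha}\le(1-\sigma_{\max})/\sigma_{\max}\le ke^{-\Gamma}$. This proves (2).

By (1), $\Pr[\Gamma(Ux)\le r]\le Cr$. The summands of $\hat G$ are therefore bounded and have expected norm at most $Cb$.

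A summand of $\langle\hat G,W\rangle$ is $s_j\sum_l\sigma_l(w_j-w_l)$. Since $ze^{-z}\le e^{-z/2}$, it is at most $ke^{-\Gamma(w)/2}$, which has mean at most $C\min\{1,h\}$. For the ratio and loss sieves with $\theta\le2$, its absolute value is at most $Ce^{-\Gamma(w)/2}$, because kept labels have $\max_lw_l-w_j\le2$.

Consider the positive and negative parts of all these scalar functions, with weight either $0$ or $1$ at equality. Their superlevel sets form finitely many families definable in the real exponential field. They therefore have finite VC dimension (Laskowski, 1992; Wilkie, 1996). For a class of finite VC dimension, with probability at least $1-1/n$, every set $E$ in the class satisfies
$$|P_nE-PE|\le C(\sqrt{\nu\,PE}+\nu)$$
(Boucheron et al., 2005, Theorem 5.1). Integrating over levels and applying Jensen's inequality gives the claims. Other weights at equality are sandwiched between the two extreme choices, which have the same mean because equality has probability zero. ∎

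### 3.2 The Sieve as a Smoothing Kernel

When only two classes compete, a label that leads by $t$ in logits contributes $\varsigma(-t)\mathbf 1\{t\ge-\theta\}$ to the gradient. The moments of this kernel are

$$
\mu_r(\theta)=\int_{-\theta}^\infty t^r\varsigma(-t)\,dt,\qquad\text{in particular}\qquad\mu_1(\theta)=\frac{\pi^2}{12}-\int_0^\theta t\,\varsigma(t)\,dt .
$$

The function $\mu_1$ decreases strictly and has a unique zero, the *critical threshold* $\theta^*\approx1.505$. It corresponds to likelihood ratio $e^{-\theta^*}\approx0.222$, to confidence $\varsigma(-\theta^*)\approx0.182$, and to confidence error $\tanh(\theta^*/2)\approx0.637$. The lower bound rests on the fact that the last number exceeds $1/2$:

$$
\mu_1(\theta_\alpha)\ge\mu_1(\log3)\ge\frac{\pi^2}{12}-\frac{(\log3)^2}{2}>0\qquad\text{for }\alpha\le\tfrac12.\tag{3}
$$

### 3.3 Probability of Error

Fix $k\ge3$ and $\rho\in[0,1)$. The noise replaces the clean label by a uniformly random class with probability $\rho$.

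**The hard distribution.** Let $\varphi$ be a smooth, compactly supported density on $\mathbb H$ that is a positive constant on the unit ball. Put
$$q_j(u)=(1-\rho)\sigma_j(u)+\rho/k,\qquad f_j^0=\varphi q_j .$$
Choose three disjoint closed balls inside the unit ball:

- on $B_1$, the entry $u_1$ is strictly largest;
- $B_2$ is centered on $F_{23}$, and on it $u_2,u_3$ strictly exceed all other entries;
- $B_3$ is centered on $F_{12}$, and on it $u_1,u_2$ strictly exceed all other entries.

Let $\chi_m\ge0$ be smooth, supported in $B_m$ and positive at its center. The features are $x=(\sqrt{k-1}\,u,1,\zeta)$ with $\zeta\in\{-1,1\}$, and $W^*x=u$. The joint density of $(u,\zeta,\tilde y=j)$ is

$$
\tfrac12\Bigl(f_j^0+\kappa\zeta\bigl[(\chi_1+\chi_2)\mathbf 1\{j=1\}+\kappa'(u_1-u_2)\chi_3f_j^0\bigr]\Bigr).\tag{4}
$$

We fix $\kappa'>0$ in Lemma 3 and then take $\kappa>0$ small.

On $B_1\cup B_2$ the perturbation changes only class 1, which is strictly first on $B_1$ and strictly below the top two on $B_2$. On $B_3$ it multiplies all classes by a common factor. For small $\kappa$, the noisy posterior $\tilde P_j$ therefore exceeds $\rho/k$ and is maximized at $\arg\max_j u_j$. It arises by symmetric noise from the clean posterior $(\tilde P_j-\rho/k)/(1-\rho)$.

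This distribution is regular. Its posterior margin is at least $c\,\Gamma(u)$, so it also satisfies the Tsybakov condition with $\gamma=1$.

Define $V$ by $Vx=\zeta(e_1-\mathbf 1/k)$. Moving along $V$ raises the weight of class 1 on $\zeta$, a feature that the Bayes classifier ignores. Let $T=V-\langle V,U\rangle U$, which is orthogonal to $W$.

**Lemma 3.** *For a suitable $\kappa'$, there are constants $c_1,C_1$ such that, on the event of Lemma 2, the confidence-error sieve at every $\alpha\in[0,1]$ satisfies*
$$\langle\hat G(W),T\rangle\ge cb^2>\|T\|/n\qquad\text{whenever } b\ge C_1\nu^{1/3}\text{ and }\delta\le c_1b .$$

*Proof.* First let $W=RW^*$. Then $\langle G,V\rangle=\kappa(I_1+\kappa'I_2)$, where

$$
I_1=\int(\chi_1+\chi_2)\,s_1(1-\sigma_1)\,du,\qquad
I_2=\int(u_1-u_2)\chi_3\sum_js_j\bigl(\mathbf 1\{j=1\}-\sigma_1\bigr)f_j^0\,du,
$$

with $s$ and $\sigma$ evaluated at $Ru$. We always have $I_1\ge0$, and (2) gives $|I_2|\le Cb$.

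**Case (I): low threshold and large norm.** We claim that there are $\alpha_0\in(1/2,1)$ and $R_1$ such that $I_2\ge c/R^2$ for $\alpha\le\alpha_0$ and $R\ge R_1$. Otherwise there is a sequence with $R\to\infty$, $\alpha\to\bar\alpha\le1/2$ and $\limsup R^2I_2\le0$.

Substitute $u=v+(t/R)(e_1-e_2)/2$. Then $\sigma\to(\varsigma(t),\varsigma(-t),0,\dots,0)$. For almost every $t$,
$$s_1\to\mathbf 1\{t>-\theta_{\bar\alpha}\},\qquad s_2\to\mathbf 1\{t<\theta_{\bar\alpha}\},\qquad s_j\to0\quad(j\ge3).$$
The last limit holds because $\varsigma(|t|)>1/2\ge\bar\alpha$. By (2), the rescaled integrand is dominated by $C|t|e^{-|t|}$ on a bounded set of $v$. Hence
$$R^2I_2\to\mu_1(\theta_{\bar\alpha})\int_{\mathbb H_{12}}\chi_3\,(f_1^0+f_2^0)\,dv,$$
which is positive by (3). This proves the claim, and so $I_2\ge cb^2$ in this case.

**Case (II): high threshold, $\alpha>\alpha_0$.** On $B_2$, the confidence error of label 1 is less than $\varsigma(R|u_2-u_3|)$. The label is therefore kept whenever $R|u_2-u_3|\le\log\frac{\alpha}{1-\alpha}$. For $\alpha>\alpha_0$, this logarithm is at least $c(1+\theta_\alpha)$. Since $1-\sigma_1\ge1/2$ on $B_2$, we obtain $I_1\ge cb$.

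**Case (III): bounded norm, $R<R_1$.** On $B_1$, label 1 is predicted and hence kept, and $1-\sigma_1\ge c$. Again $I_1\ge cb$.

Choose $\kappa'$ so small that $\kappa'|I_2|\le I_1/2$ in Cases (II) and (III). Then $\langle G(RW^*),V\rangle\ge cb^2$ for all $R$ and $\alpha$.

Now consider $W=RU$. In the coordinates $(Ux,\zeta)$, the only change is that $f_j$ becomes $f_j^U$. By (1) and (2), this changes $\langle G,V\rangle$ by at most $Cb\delta$. Since $\langle V,W^*\rangle=0$ and $\|G\|\le Cb$, replacing $V$ by $T$ costs at most another $Cb\delta$. Lemma 2 gives
$$\langle\hat G,T\rangle\ge cb^2-Cb\delta-C(\sqrt{b\nu}+\nu).$$
Take $c_1\le\delta_0$ small and $C_1$ large. ∎

The lemma says that a model much more accurate than the width of its sieve is pushed away from the Bayes direction. Weight decay cannot balance this push, because it is parallel to $W$.

A *soft* confidence-error sieve gives each sample the weight $\omega(E_C)$, where $\omega:[0,1]\to[0,1]$ is non-increasing and $\omega(0)=1$. The identity $\omega=\int_0^1\mathbf 1\{\omega>r\}\,dr$ expresses it as an average of hard sieves.

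**Theorem 1.** *For $k\ge3$ and the distribution (4), the following holds with probability at least $1-1/n$. For every hard or soft confidence-error sieve and every $\lambda\in[C\nu,1]$, every $(1/n)$-stationary point satisfies*
$$\operatorname{err}(W)\ge c\lambda^{1/3}.$$

*Proof.* If $W=0$ or $\delta>\delta_0$, the error is at least a constant. Otherwise, Lemma 2 gives
$$\lambda R^2\le C(h+\nu)+R/n .$$
If $R\ge2\lambda^{-1/3}$, then $h+\nu\le2\lambda^{1/3}$ and $R/n\le\lambda R^2/2$. So in every case $R\le C\lambda^{-1/3}$.

Consequently, every threshold has width $b\ge\min\{1,h\}\ge c\lambda^{1/3}\ge C_1\nu^{1/3}$. If $\delta\le c_1\min\{1,h\}$, then Lemma 3 applies to all thresholds with the same $T$. Averaging gives $\langle\hat G-\lambda W,T\rangle>\|T\|/n$, a contradiction. Thus $\delta\ge c\lambda^{1/3}$, and Lemma 1 completes the proof. ∎

Smaller weight decay can narrow the sieve and reduce this bias. The next theorem shows that a narrow sieve then uses too few samples to single out the Bayes boundary.

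**Theorem 2.** *Let $k\ge3$, fix $A\ge1$, and put $\varepsilon_n=n^{-1/3}/\log n$. Use the confidence-error sieve on the distribution (4), with any deterministic $\alpha_n\in[0,1]$ and $\lambda_n\ge0$. With probability tending to one, at least one of the following holds.*

1. *No stationary point has error at most $\varepsilon_n$.*
2. *Some $n^{-A}$-stationary point with $R\ge\nu^{-1/3}/C_1$ and $\delta\le n^{-1/3}$ has error greater than $\varepsilon_n$.*

*Proof.* Let $\mathcal S$ be the event that both statements fail. By Lemma 1, error at most $\varepsilon_n$ implies $\delta\le C_2\varepsilon_n$ for a constant $C_2$.

*Rotated copies.* Fix an integer $N$. For $0\le j\le N$, let $O_j$ rotate the $\mathbb H$ component of the features by the angle $jC'\varepsilon_n$ in a fixed plane. Let $P_j$ be the law of $(O_jx,\tilde y)$, whose Bayes weights are $W_j^*=W^*O_j^{-1}$. For a large constant $C'$ and large $n$, these weights are pairwise more than $2C_2\varepsilon_n$ apart. Stationarity is equivariant under rotations. So $\mathcal S$, defined relative to $W_j^*$, has the same probability under every $P_j$.

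*Only a thin band matters.* Put $r_n=n^{-1/3}(\log n)^{3/2}$ and
$$\mathcal B=\{x:\Gamma(W^*x)\le r_n\},\qquad
\mathcal L=\{W:\|U-W^*\|\le n^{-1/3}/2,\ b<C_1\nu^{1/3}\}.$$
For large $n$, $W\in\mathcal L$ and a sample $x\notin\mathcal B$, we have $\Gamma(Ux)\ge r_n/2$ and $R>(1+\theta)\nu^{-1/3}/C_1$. Thus $\Gamma(Wx)-\theta\ge c(\log n)^{7/6}$. By (2), the samples outside $\mathcal B$ contribute at most $n^{-A}/2$ in norm to $\hat G(W)$.

Let $Z$ be the set of $W\in\mathcal L$ that are $(n^{-A}/2)$-stationary when those terms are deleted from $\hat G$. Let $E_j$ be the event that $Z$ is nonempty and all its points satisfy $\|U-W_j^*\|\le C_2\varepsilon_n$. These events are disjoint and depend only on the samples in $\mathcal B$.

Under $P_j$, suppose that $\mathcal S$ and the event of Lemma 2 hold. Then some stationary point has $\|U-W^*_j\|\le C_2\varepsilon_n=o(\nu^{1/3})$. By Lemma 3 it has $b<C_1\nu^{1/3}$, so it belongs to $Z$. Conversely, every point of $Z$ is $n^{-A}$-stationary for the full sample and meets the restrictions on $R$ and $\delta$ in statement 2. Its error is therefore at most $\varepsilon_n$. Hence
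$$\Pr[\mathcal S]\le P_j^n(E_j)+1/n .$$

*The band cannot distinguish the copies.* Replace each observation outside $\mathcal B$ by a single symbol. The square roots of the densities are Lipschitz with bounded support, so rotation changes them by $O(\varepsilon_n)$. The band therefore contributes $O(r_n\varepsilon_n^2)$ to the squared Hellinger distance between the censored versions of $P_0$ and $P_j$. The extra symbol has probability at least $1/2$ under both laws, and its two probabilities differ by $O(r_n\varepsilon_n)$. It contributes $O(r_n^2\varepsilon_n^2)$.

For $n$ observations, the squared distance is thus $O(nr_n\varepsilon_n^2)=O((\log n)^{-1/2})$. So $P_j^n(E_j)\le P_0^n(E_j)+o(1)$. Averaging over $j=1,\dots,N$ and using disjointness gives $\Pr[\mathcal S]\le1/N+o(1)$. Since $N$ is arbitrary, the theorem follows. ∎

**Corollary 1.** *For $k\ge3$ and each fixed $\theta\ne\theta^*$, the conclusions of Theorems 1 and 2 hold for the ratio sieve at $\theta$, on a distribution of the form (4).*

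*Proof.* The limit in Case (I) is now a positive multiple of $\mu_1(\theta)\ne0$. Choose $\kappa'$ small and with the sign of $\mu_1(\theta)$. Cases (I) and (III) give Lemma 3, and the remaining arguments are unchanged. ∎

### 3.4 Sieving at the Critical Threshold

We now allow any regular distribution with $k\ge2$, and treat two settings together.

- **Order $p=1$:** confidence error at $\alpha=0$, the threshold CONFES uses after warm-up. This equals the ratio sieve at $\theta=0$.
- **Order $p=2$:** the ratio or loss sieve at $\theta^*$.

Let $\mathcal N=\{W:\delta\le\delta_0,\ R\ge R_0\}$, with constants $\delta_0$ sufficiently small and $R_0$ sufficiently large.

**Lemma 4.** *On $\mathcal N$,*
$$ch^p\le\langle G,W\rangle\le Ch^p,\qquad\langle G,\Delta\rangle\le-ch\delta^2+Ch^{p+1}\delta .$$

*Proof.* *The kernel of a pair.* Fix $i<j$. In the coordinates $(v,t)$, put
$$K=s_i\sigma_j,\qquad M_r(v)=\int t^rK(v,t)\,dt,\qquad m=\max_{l\ne i,j}(v_l-v_i),\qquad S=\sum_{l\ne i,j}e^{v_l-v_i}.$$
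For $k=2$, take $m=-\infty$ and $S=0$. The facet is $\{m\le0\}$. Almost everywhere,
$$K(v,t)=\mathbf 1\{t\ge a\}\,\varsigma(-t)\,D(t),\qquad D(t)=\frac{2\cosh(t/2)}{2\cosh(t/2)+S}.$$
For the ratio sieve, $a=\max\{-\theta,2m-2\theta\}$. For the loss sieve, $a$ solves $e^{-a}+Se^{-a/2}=e^\theta$ and is at least as large.

If $m>0$, the bound $a\ge2m-2\theta$ gives $|M_r|\le Ce^{-m}$. If $m\le0$, then $S\le ke^m$, $0\le a+\theta\le CS$ and $0\le1-D\le S$. In both cases,
$$\bigl|M_r(v)-\mu_r(\theta)\mathbf 1\{m\le0\}\bigr|\le Ce^{-|m|}\qquad(r=0,1,2).\tag{5}$$
For $k\ge3$, the value $m(v)$ is always that of one of finitely many nonzero linear forms. Over a bounded set of $v$, it follows that
$$\int e^{-R|m|}dv\le Ch,\qquad\int|m|e^{-R|m|}dv\le Ch^2.\tag{6}$$
For $k=2$, the error in (5) is zero.

We also have $M_1(v)\ge0$ everywhere. Indeed, $D$ is even and non-decreasing in $|t|$, so
$$\int_{-\theta}^\infty t\,\varsigma(-t)D(t)\,dt=\int_0^\infty t\bigl[\varsigma(-t)-\varsigma(t)\mathbf 1\{t\le\theta\}\bigr]D(t)\,dt\ge D(\theta)\mu_1(\theta)\ge0 .$$
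The first inequality holds because the bracket is nonpositive before $\theta$ and positive after it. Raising the lower limit from $-\theta$ to $a$ keeps the integral nonnegative.

*Decomposition.* Use $e_i-\sigma=\sum_j\sigma_j(e_i-e_j)$, and note that exchanging classes $i$ and $j$ reflects $t$. For any linear map $Y$ into $\mathbb H$, this gives
$$\langle G,Y\rangle=\sum_{i<j}\mathbb E_\xi\iint K(Rv,Rt)\bigl[(\ell f_i^U)(v,t)-(\ell f_j^U)(v,-t)\bigr]\,dt\,dv,\tag{7}$$
where $\ell=(Yx_U)_i-(Yx_U)_j$. Only a bounded set of $v$ contributes. Write $g=f_i-f_j$ and $g^U=f_i^U-f_j^U$.

*The norm.* For $Y=W$ we have $\ell=Rt$. By Taylor expansion in $t$, the double integral in (7) equals
$$h\int M_1(Rv)(f_i^U+f_j^U)\,dv+h^2\int M_2(Rv)\,\partial_tg^U\,dv+O(h^3),$$
with densities evaluated at $t=0$. By (1), (5) and (6), the second term is $h^2[\mu_2\int_{F_{ij}}\partial_tg+O(h+\delta)]$. It lies between $ch^2$ and $Ch^2$. The first term is nonnegative and equals $h[\mu_1\int_{F_{ij}}(f_i+f_j)+O(\mu_1\delta+h)]$. It is of order $h$ at $\theta=0$ and at most $Ch^2$ at $\theta^*$. This proves the first claim.

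*The direction.* For $Y=\Delta$, the bracket in (7) and its first two $t$-derivatives are $O(\delta)$. Taylor expansion, (5) and (6) show that the double integral is
$$h\int M_0(Rv)\,\ell\,g^U\,dv+O\bigl(\delta h^2(\mu_1+h)\bigr).$$

On $F_{ij}$, the function $g$ and its tangential derivatives vanish. So (1) gives $g^U=-\ell\,\partial_tg+O(\delta^2)$ there. A point of $\mathbb H_{ij}$ outside the facet is within distance $Cm$ of it, so $|g^U|\le C(\delta+|m|)$ throughout $\mathbb H_{ij}$. Applying (5) and (6) once more, the double integral becomes
$$-h\mu_0\int_{F_{ij}}\ell^2\,\partial_tg\,dv+O\bigl(h\delta^3+h^2\delta^2+\delta h^2(\mu_1+h)\bigr).$$

Replacing $x_U$ by $x_{W^*}$ changes $\ell$ by $O(\delta^2)$, which the error term absorbs. By regularity, Cauchy–Schwarz and Lemma 1, the expected main terms sum to at most $-chQ(\Delta)^2\le-ch\delta^2$. This absorbs the first two error terms on $\mathcal N$. The last one is $O(\delta h^{p+1})$. ∎

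The bias is thus at most of order $1/R$ at threshold zero and $1/R^2$ at the critical threshold. Balancing it against the sampling error gives the two rates.

**Theorem 3.** *For an $L$-regular distribution and a sieve of order $p\in\{1,2\}$, there is $\lambda_0>0$, depending only on $k,d,L$, such that the following holds with probability at least $1-1/n$ for all $\lambda\in[\nu^{(p+2)/(2p+1)},\lambda_0]$.*

1. *$\mathcal N$ contains a stationary point, and every $(1/n)$-stationary point in $\mathcal N$ has $\operatorname{err}(W)\le C\lambda^{p/(p+2)}$.*
2. *Every trajectory of $\dot W\in\hat G(W)-\lambda W$ that starts in $\mathcal N$ with $R\le\lambda^{-1/(p+2)}$ satisfies the same bound from some finite time on.*

*In particular, for large $n$, order 1 with $\lambda=\nu$ has error $O(\nu^{1/3})$, and order 2 with $\lambda=\nu^{4/5}$ has error $O(\nu^{2/5})$.*

*Proof.* Work on the event of Lemma 2. Put $\eta=\lambda^{1/(p+2)}$ and $\Phi=\hat G-\lambda W$. Then $1/n\le\nu\le\eta^{2p+1}$.

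If $h\le\eta$, Lemmas 2 and 4 give $\langle\hat G,W\rangle\le C\eta^p$. Also $\lambda R^2=\eta^p(\eta/h)^2$ and $R/n\le\eta^p(\eta/h)$. So for a small constant $c_3<1$,
$$\langle\Phi,W\rangle<-R/n\qquad\text{if }h\le c_3\eta.\tag{8}$$

If $h\ge c_3\eta$, the sampling errors in Lemma 2 are $O(h^{p+1})$, and $1/n=O(h^{2p+1})$. Hence $\langle\Phi,W\rangle\ge h^p[c-Ch-(\eta/h)^{p+2}]$. For large $R_0$ and a large constant $C_3$,
$$\langle\Phi,W\rangle>R/n\qquad\text{if }h\ge C_3\eta.\tag{9}$$

Let $T'=\Delta-(\delta^2/2)U$ be the component of $\Delta$ orthogonal to $W$. Since $\langle G,W\rangle\ge0$, we have $\langle\Phi,T'\rangle\le-ch\delta^2+Ch^{p+1}\delta$ for $h\ge c_3\eta$. So for a large constant $C_4$,
$$\langle\Phi,T'\rangle<-\delta/n\qquad\text{if }h\ge c_3\eta\text{ and }\delta\ge C_4h^p.\tag{10}$$

As $\|T'\|\le\delta$, every $(1/n)$-stationary point in $\mathcal N$ has $c_3\eta<h<C_3\eta$ and $\delta<C_4h^p$. Lemma 1 gives its error bound.

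For existence, enlarge $R_0$ and then shrink $\lambda_0$ so that $C_4R_0^{-p}<\delta_0$ and $C_3\eta<1/R_0$. Along the field $\Phi$,
$$\tfrac{d}{dt}(R^2/2)=\langle\Phi,W\rangle,\qquad\tfrac{d}{dt}(\delta^2/2)=h\langle\Phi,T'\rangle .$$
By (8)–(10), $\Phi$ points strictly into the compact set $\{\delta\le\delta_0,\ R_0\le R\le1/(c_3\eta)\}$. In the coordinates given by $R$ and the projection of $U$ onto $(W^*)^\perp$, this set is a convex cylinder.

The freedom in the weights at equality makes $\Phi$ upper semicontinuous with nonempty compact convex values. Such a field on a compact convex set has a zero if it meets the tangent cone at every point (Aubin and Frankowska, 1990, Theorem 3.2.1). This gives a stationary point.

The trajectories in statement 2 start in this compact set and cannot leave it. By (9), they reach and stay in $\{h\le C_3\eta\}$ after finite time. By (10), they then reach and stay in $\{\delta\le C_4(C_3\eta)^p\}$. ∎

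For completeness, we check that no learner improves the exponent $2/5$.

**Proposition 1.** *For $k\ge2$, $d=1$ and sufficiently large $L$, every learning rule has expected error at least $cn^{-2/5}$ on some $L$-regular distribution.*

*Proof.* Let $x=(\sqrt{k-1}\,u,1)$ with $u\sim\varphi$, and put $z=e_1-\mathbf 1/k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For small $\varepsilon>0$, set
$$\chi_\varepsilon(u)=1-\prod_{i<j}\Bigl(1-\chi\bigl((u_i-u_j)/\sqrt\varepsilon\bigr)\Bigr).$$
Compare the noisy posteriors $q(u)$ and $q(u+\varepsilon\chi_\varepsilon(u)z)$.

Where $\chi_\varepsilon<1$, all entries of $u$ differ by more than $\sqrt\varepsilon$, so the shift does not change their order. The second Bayes classifier is therefore $\arg\max_j(u+\varepsilon z)_j$, which is linear in $x$. Moreover, $\chi_\varepsilon=1$ near its facets, and $\varepsilon\chi_\varepsilon$ has bounded $C^2$ norm. Both distributions are thus $L$-regular.

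Their Bayes classifiers disagree with probability at least $c\varepsilon$. Their posteriors differ by $O(\varepsilon)$, and only on a set of probability $O(\sqrt\varepsilon)$. The Kullback–Leibler divergence for $n$ samples is therefore $O(n\varepsilon^{5/2})$. With $\varepsilon=cn^{-2/5}$, Pinsker's inequality bounds the total variation distance by $1/2$. The two expected errors then sum to at least $c\varepsilon/2$. ∎

## 4 Discussion and Conclusion

For linear models on regular distributions, we have determined the best guarantee of the form in Theorem 3(1) for each score, with preset hyper-parameters. The points in Theorem 2(2) eventually lie in every fixed $\mathcal N$, so that theorem rules out a faster guarantee for confidence error. Up to logarithmic factors, the rates are as follows.

| Score | Two classes | Three or more classes |
|---|---|---|
| Confidence error | $n^{-2/5}$ | $n^{-1/3}$ |
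| Likelihood ratio | $n^{-2/5}$ | $n^{-2/5}$ |
| Loss | $n^{-2/5}$ | $n^{-2/5}$ |

**CONFES versus LRT.** With three or more classes, guaranteeing $\psi\le\varepsilon$ in this sense takes about $\varepsilon^{-3}$ samples with confidence error and about $\varepsilon^{-5/2}$ with the ratio. A difference of logits is a log-ratio. The gap therefore disappears if confidence error is computed on logits and its training threshold is held at $\theta^*$.

**Automatic thresholds.** Torkzadehmahani et al. suggest selecting samples by soft clustering of their confidence errors. Theorem 1 is uniform over non-increasing weightings. In its range of weight decay, no procedure that outputs such weights can remove the bias at stationarity.

**Scope.** These results concern linear models of fixed dimension and do not contradict the experiments on deep networks. The upper bounds need a warm start. The lower bounds concern stationarity and do not cover early stopping. For $\lambda<C\log n/n$, Theorem 2 does not identify which approximate stationary point a particular run reaches. A lower bound for the iterates of stochastic gradient descent under arbitrary schedules remains open.
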